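# VECTOR EQUILIBRIUM PROBLEMS WITHOUT A COMMON CONE AND A CHARACTERIZATION OF NORMAL CONES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A theorem of Ansari solves monotone hemicontinuous vector equilibrium problems with moving cones $C(x)$ when the data are convex with respect to the intersection of all the cones. We ask whether convexity with respect to the cone at the current point suffices. It does not, even in the plane. For continuously moving cones the answer is governed by normality. Fix a compact convex set of dimension at least two in a normed space. A closed, pointed, convex cone with nonempty interior in a Banach space is normal if and only if all such problems on this set, ordered by a continuous family of isomorphic copies of the cone, are solvable. For non-normal cones, and bifunctions continuous on segments in the first argument, Lipschitz continuity of $C$ suffices and no weaker modulus of continuity does.

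**KEY WORDS.** Vector Equilibrium Problems, Moving Cones, Normal Cones, Minty's Lemma, KKM-maps.

**AMS classification.** 49J40, 90C29, 46B40

## 1. INTRODUCTION

Throughout, $K$ is a nonempty convex subset of a Hausdorff topological vector space $X$, and $Y\neq\{0\}$ is a real normed space. Given cones $C(x)\subset Y$, $x\in K$, and $f=g+h:K\times K\to Y$, the *Vector Equilibrium Problem* (for short, VEP) asks for $y\in K$ with
$$f(y,x)\notin \operatorname{int}C(y),\qquad\forall x\in K.\tag{1.1}$$
As in [1], $C(x)$ plays the role of the negative orthant.

Ansari [1, Theorem 2] extended the scheme of Blum and Oettli [6] to (1.1). There $g$ is monotone and hemicontinuous, $h$ is continuous in its first argument, and $g(z,\cdot)$, $h(z,\cdot)$ are convex with respect to the *common cone*
$$P=\bigcap_{x\in K}C(x).$$
The last requirement is severe. The problem only ever compares $f(z,\cdot)$ by means of $C(z)$, whereas $P$ may be much smaller, or even $\{0\}$. Moreover, when $f(\cdot,x)$ is continuous, the usual KKM argument needs only convexity of $f(z,\cdot)$ with respect to $C(z)$. We therefore ask: *can $P$ be replaced by $C(z)$ in the monotone hemicontinuous case?* After this replacement we obtain the following answers.

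(i) Existence fails for $X=Y=\mathbb R^2$, with $C$ discontinuous at only one point (Theorem 3).

(ii) Existence holds if $C$ is continuous and its values are normal, under separability assumptions which are automatic when $h=0$ and $K$ is compact in a normed space. Cones with bounded bases, and hence finite-dimensional $Y$, need no separability (Theorem 1).

(iii) Existence holds without normality if $C$ is Lipschitz and $g(\cdot,x)$ is continuous on segments. It also holds if $C$ is $\alpha$-Hölder and the $g(z,\cdot)$ are uniformly $\beta$-Hölder with $\alpha+\beta>1$ (Theorem 2).

(iv) Every non-normal closed, pointed, convex cone with nonempty interior in a Banach space gives counterexamples, on every compact convex set of dimension at least two in a normed space. They exist for every modulus of continuity weaker than Lipschitz, and for $\alpha+\beta=1$ with $0<\alpha<1$ (Theorem 4).

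For a fixed cone, as in [5, 9, 11], the question does not arise. For moving cones and generalized monotone bifunctions we refer to [2, 3, 10]. The results of this type that we know pass through a Minty lemma, by which every solution of a dual problem solves (1.1). That lemma is secured by convexity with respect to $P$, or by hypotheses such as explicit $\delta(C_x)$-quasiconvexity or maximal pseudomonotonicity. In case (ii) the Minty lemma of [1] is false (Example 1). We use instead a more restrictive dual problem, obtained by adding nearby cones to $C(z)$.

Sect.2 fixes the terminology, and Sect.3 proves (ii) and (iii). Sect.4 contains the counterexamples and the characterization of normal cones.

## 2. PRELIMINARIES

We write $U$ for the closed unit ball of $Y$ and $|\cdot|$ for Euclidean norms. For $x,y\in K$ we put $y_t=y+t(x-y)$.

**Definition 1** [1]. Let $C\subset Y$ be a closed convex cone. A map $q:K\to Y$ is a *$C$-function* iff
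$$q(y_t)-tq(x)-(1-t)q(y)\in C,\qquad\forall x,y\in K,\ \forall t\in\,]0,1[.$$
The corresponding inclusion then holds for all finite convex combinations.

**Definition 2.** A triple $(C,g,h)$ is *admissible* on $K$ iff, for all $x,z\in K$:

$1^o$ $C(x)$ is a closed, pointed, convex cone with nonempty interior;

$2^o$ the map $W(\cdot)=Y\setminus\operatorname{int}C(\cdot)$ has closed graph in $K\times Y$;

$3^o$ $g$ satisfies:

- (i) $g(x,x)=0$,
- (ii) $g(z,x)+g(x,z)\in C(z)\cap C(x)$,
- (iii) $g(z,\cdot)$ is continuous, and $g(z+t(x-z),x)\to g(z,x)$ as $t\searrow0$,
- (iv) $g(z,\cdot)$ is a $C(z)$-function;

$4^o$ $h(x,x)=0$, $h(\cdot,x)$ is continuous, and $h(z,\cdot)$ is a $C(z)$-function;

$5^o$ there is a nonempty compact convex $D\subset K$ such that every $y\in K\setminus D$ satisfies $f(y,\tilde x)\in\operatorname{int}C(y)$ for some $\tilde x\in D$.

These are the hypotheses of [1, Theorem 2], with $C(z)$ in place of $P$ and without $\operatorname{int}P\ne\emptyset$. If $K$ is compact, $5^o$ holds with $D=K$.

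**Definition 3.** For closed convex cones $C,C'\neq\{0\}$, let $d(C,C')$ be the Hausdorff distance between $C\cap U$ and $C'\cap U$. Continuity of a moving cone always refers to the metric $d$. Put
$$\gamma(C)=\inf\{\|k+k'\|:k,k'\in C,\ \|k\|=1\},$$
$$\delta(C)=\inf\Big\{\Big\|\sum_{i=1}^nk_i\Big\|:n\geq1,\ k_i\in C,\ \sum_{i=1}^n\|k_i\|=1\Big\}.$$
The cone $C$ is *normal* iff $\gamma(C)>0$, and it *has a bounded base* iff $\delta(C)>0$.

**Remark 1.** These are equivalent forms of the usual definitions, and $0\le\delta\le\gamma\le1$. In finite dimensions every closed pointed convex cone has a bounded base. The cone of nonpositive functions is normal, without a bounded base, in $C[0,1]$. It is not normal in $C^1[0,1]$.

**Lemma 1** [7]. Let $B\subset X$ be nonempty, compact and convex, and let $G(x)$, $x\in B$, be closed subsets of $B$. If $\operatorname{conv}\{x_1,\dots,x_n\}\subset\bigcup_iG(x_i)$ for all $x_1,\dots,x_n\in B$, then $\bigcap_{x\in B}G(x)\ne\emptyset$.

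**Lemma 2.** Let $d(C,C')<\varepsilon<1$. Then:

(i) every $c\in C'$ can be written $c=k+r$ with $k\in C$ and $\|r\|\le\varepsilon\|c\|$;

(ii) $\gamma(C')\ge\gamma(C)-4\varepsilon$ and $\delta(C')\ge\delta(C)-2\varepsilon$.

In particular, $\gamma$ and $\delta$ are continuous.

**Proof.** Part (i) follows by homogeneity. Let $c,c'\in C'$ with $\|c\|=1$. If $\|c'\|>2$, then $\|c+c'\|>1$. Otherwise (i) gives $\|c+c'\|\ge(1-\varepsilon)\gamma(C)-3\varepsilon$. Likewise, if $c_i\in C'$ and $\sum\|c_i\|=1$, then $\|\sum c_i\|\ge(1-\varepsilon)\delta(C)-\varepsilon$. □

## 3. EXISTENCE RESULTS

**Theorem 1.** Let $(C,g,h)$ be admissible and let $C$ be continuous. Assume one of the following:

(a) every $C(x)$ is normal, $K$ is separable and metrizable, and either $Y$ is separable or every $h(z,\cdot)$ is continuous;

(b) every $C(x)$ has a bounded base, as is the case when $\dim Y<\infty$.

Then (1.1) has a solution in $D$.

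The proof rests on two lemmas, valid for every admissible triple. They concern the dual function
$$m(z,x)=h(z,x)-g(x,z),$$
which is continuous in $z$.

**Lemma 3.** Problem (1.1) has a solution in $D$ if some $Q:K\rightrightarrows Y$ has these properties:

(Q1) $Q(z)$ is convex, $Q(z)+C(z)\subset Q(z)$ and $0\notin Q(z)$, for all $z\in K$;

(Q2) the graph of $Q$ is open in $K\times Y$;

(Q3) if $E\in\{D,K\}$, $y\in K$, and $f(y,x)\in\operatorname{int}C(y)$ for some $x\in E$, then $m(y,x')\in Q(y)$ for some $x'\in\operatorname{conv}(E\cup\{y\})$.

**Proof.** By (Q2), the sets $G(x)=\{z\in K:m(z,x)\notin Q(z)\}$ are closed in $K$. If $z=\sum\lambda_ix_i$ is a convex combination, then $3^o$ and $4^o$ give
$$\sum\lambda_im(z,x_i)=\sum\lambda_if(z,x_i)-\sum\lambda_i\big(g(z,x_i)+g(x_i,z)\big)\in-C(z).$$
By (Q1), the vectors $m(z,x_i)$ cannot all lie in $Q(z)$. Thus $z\in\bigcup_iG(x_i)$.

Let $B$ be the convex hull of $D$ and finitely many points of $K$. It is compact, so Lemma 1 gives $y\in B\cap\bigcap_{x\in B}G(x)$. Condition $5^o$ and (Q3) with $E=D$ force $y\in D$. Hence the compact sets $D\cap G(x)$, $x\in K$, have the finite intersection property. A point common to all of them solves (1.1), by (Q3) with $E=K$. □

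**Lemma 4.** For $x,y\in K$ and $0<t<1$, put
$$a_t=h(y,x)+\frac{g(y_t,x)}{1-t},\qquad c_t=-g(y_t,y)-\frac{t\,g(y_t,x)}{1-t}.$$
Then $a_t\to f(y,x)$ as $t\searrow0$, $c_t\in C(y_t)$, and
$$m(y,y_t)\in ta_t+c_t+C(y).\tag{3.1}$$
Consequently, if $f(y,x)\in\operatorname{int}C(y)$, then for all small $t>0$
$$m(y,y_t)\in\operatorname{int}C(y)+C(y_t).\tag{3.2}$$

**Proof.** The limit follows from $3^o$(iii). By $3^o$(i) and (iv),
$$(1-t)c_t=g(y_t,y_t)-tg(y_t,x)-(1-t)g(y_t,y)\in C(y_t).$$
Finally, $m(y,y_t)-ta_t-c_t=h(y,y_t)-th(y,x)\in C(y)$ by $4^o$. □

In view of (3.2), $Q(y)$ should absorb some of the cones $C(y_t)$ and still avoid $0$. With a bounded base it can absorb all nearby cones, much like Henig's dilating cones [8]. For a normal cone this may be impossible, but countably many can be absorbed if their distances to $C(y)$ have a small sum.

**Proof of Theorem 1.** Write $\gamma(z)=\gamma(C(z))$ and $\delta(z)=\delta(C(z))$. Both functions are continuous by Lemma 2.

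*Case (a).* We first find a countable $A\subset K$ with the following property.

(∗) If $E\in\{D,K\}$, $y\in K$, and $f(y,x)\in\operatorname{int}C(y)$ for some $x\in E$, then the same holds for some $x\in A\cap E$.

If every $h(z,\cdot)$ is continuous, take the union of countable dense subsets of $D$ and of $K$. If $Y$ is separable, fix countable bases of the topologies of $K$ and $Y$. For each $E$ and all basic sets $V,V'\subset K$, $O\subset Y$, put into $A$ one point of
$$\{x\in E\cap V':h(V,x)\subset O\},$$
provided this set is nonempty. Given $y,x$ as in (∗), choose basic sets $V'\ni x$ and $O\ni h(y,x)$ with $g(y,V')+O\subset\operatorname{int}C(y)$. Then choose a basic $V\ni y$ with $h(V,x)\subset O$. The point selected for these sets is as required.

Let $(x_j)_{j\ge1}$ be a sequence in $K$ containing every point of $A$ infinitely often. For each $j$ there is a continuous $t_j:K\to\,]0,2^{-j}]$ such that $p_j(z)=z+t_j(z)(x_j-z)$ satisfies
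$$d\big(C(p_j(z)),C(z)\big)<2^{-j-2}\gamma(z),\qquad\forall z\in K.\tag{3.3}$$
Indeed, by continuity each $y$ has a neighbourhood $V_y$ and a number $\tau_y\in\,]0,2^{-j}]$ such that this inequality holds on $V_y$ for every step length $t\le\tau_y$. Average the numbers $\tau_y$ with a locally finite partition of unity subordinate to $\{V_y\}$. The result $t_j(z)$ is at most $\tau_y$ for some $y$ with $z\in V_y$.

Define
$$Q(z)=\bigcup_{n\ge1}\Big(\operatorname{int}C(z)+C(p_1(z))+\dots+C(p_n(z))\Big).$$

For (Q1), only $0\notin Q(z)$ needs proof. Suppose $a+c_1+\dots+c_n=0$ with $a\in\operatorname{int}C(z)$ and $c_j\in C(p_j(z))$. Since $a\ne0$, the number $M=\max_j\|c_j\|=\|c_i\|$ is positive. By (3.3), $c_j=k_j+r_j$ with $k_j\in C(z)$ and $\|r_j\|\le2^{-j-2}\gamma(z)M$. Then
$$\tfrac34\gamma(z)M\le\gamma(z)\|k_i\|\le\Big\|a+\sum_jk_j\Big\|=\Big\|\sum_jr_j\Big\|\le\tfrac14\gamma(z)M,$$
which is impossible.

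For (Q2), let $w=a+\sum_{j\le n}c_j\in Q(z)$. If $(z',w')$ is close to $(z,w)$, Lemma 2(i) gives $c_j'\in C(p_j(z'))$ close to $c_j$. Then $w'-\sum c_j'$ is close to $a$, so it lies in $\operatorname{int}C(z')$ by $2^o$. Thus $w'\in Q(z')$.

For (Q3), we may take $x\in A\cap E$ by (∗). Then $x=x_j$ for arbitrarily large $j$, and $t_j(y)\le2^{-j}$. For a large such $j$, (3.2) gives $m(y,p_j(y))\in Q(y)$. Lemma 3 now applies.

*Case (b).* Let $Q(z)$ consist of all finite sums $a+\sum c_i$, where $a\in\operatorname{int}C(z)$ and $c_i\in C(p_i)$ for points $p_i\in K$ with
$$d(C(p_i),C(z))<\delta(z)/4.$$
For fixed $p_i$ this condition is open in $z$, so (Q2) follows from $2^o$. Property (Q3) follows from (3.2) and the continuity of $C$. Suppose $a+\sum c_i=0$, and put $M=\sum\|c_i\|>0$. Writing $c_i=k_i+r_i$ as in Lemma 2(i), we get
$$\tfrac34\delta(z)M\le\Big\|a+\sum k_i\Big\|=\Big\|\sum r_i\Big\|\le\tfrac14\delta(z)M,$$
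which is impossible. So (Q1) holds and Lemma 3 applies. □

For a nondegenerate compact interval $I\subset[0,\infty[$, let
$$C_I=\{(p,q)\in\mathbb R^2:p+\lambda q\le0,\ \forall\lambda\in I\}.$$
This is a closed, pointed, convex cone containing $\mathbb R^2_-$. Its interior is given by the strict inequalities.

**Example 1.** Under the hypotheses of Theorem 1, a point $y$ with $m(y,x)\notin\operatorname{int}C(y)$ for all $x$ need not solve (1.1). Thus [1, Lemma 4] does not extend. Take $K=[0,1]$, $C(z)=C_{[\sqrt z,2]}$, $h=0$, $g(0,0)=0$, and otherwise
$$g(z,x)=\Big(-\frac{(x-z)^2}{x+z},\ 4\sqrt z-4\sqrt x\Big).$$
Then $g$ is continuous and $g(z,x)+g(x,z)\in\mathbb R^2_-$. For $\lambda\ge\sqrt z$ and $x>0$,
$$\partial_x^2(g_1+\lambda g_2)=\lambda x^{-3/2}-8z^2(x+z)^{-3}\ge0,$$
because $x+z\ge2\sqrt{xz}$. So the triple is admissible. However, $m(0,x)=(x,-4\sqrt x)\notin\operatorname{int}C(0)$ for all $x$, while $g(0,1)=(-1,-4)\in\operatorname{int}C(0)$.

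Normality can be traded for regularity.

**Theorem 2.** Let $(C,g,h)$ be admissible, and assume that
$$\liminf_{t\searrow0}\ d\big(C(y_t),C(y)\big)\Big(1+\frac{\|g(y_t,y)\|}{t}\Big)=0,\qquad\forall x,y\in K.\tag{3.4}$$
Then (1.1) has a solution in $D$. If $X$ is normed, (3.4) holds in each of the following cases:

(a) $C$ is Lipschitz and every $g(\cdot,x)$ is continuous on segments;

(b) $C$ is $\alpha$-Hölder and the maps $g(z,\cdot)$ are $\beta$-Hölder with a common constant, where $\alpha,\beta\in\,]0,1]$ and $\alpha+\beta>1$.

**Proof.** The map $Q=\operatorname{int}C$ satisfies (Q1) and (Q2). In Lemma 4 we have $\|c_t\|\le\|g(y_t,y)\|+O(t)$. By (3.4), $\operatorname{dist}(c_t,C(y))=o(t)$ along a sequence $t\searrow0$. Along it, (3.1) gives
$$m(y,y_t)/t\in f(y,x)+o(1)+C(y).$$
This proves (Q3), and Lemma 3 applies. Finally, $g(y_t,y)\to0$ in case (a), and $\|g(y_t,y)\|=\|g(y_t,y)-g(y_t,y_t)\|=O(t^\beta)$ in case (b). □

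## 4. NONEXISTENCE RESULTS AND NORMAL CONES

We first show that $2^o$ cannot replace the continuity of $C$ in Theorem 1.

**Theorem 3.** Let $K=\{x\in\mathbb R^2:|x|\le3\}$ and $Y=\mathbb R^2$. There is an admissible triple $(C,g,0)$ for which (1.1) has no solution, although:

$1^o$ $C$ is continuous on $K\setminus\{0\}$, and $P\supset\mathbb R^2_-$;

$2^o$ $g(z,x)+g(x,z)\in P$ for all $x,z$, and every $g(\cdot,x)$ is continuous on segments.

**Proof.** Let $\varphi(x)=\frac12x_1^2+x_2^2-x_1-x_2$. For $z\ne0$, with $r=|z|$, put
$$\rho(z)=\frac{|z_1-z_2-z_1z_2|}{r^3},\qquad\theta(z)=1-\frac1{\max\{\rho(z),1\}},\qquad a(z)=2\max\{1-\rho(z),0\},$$
$$I(z)=[a(z),\,a(z)+r/8],\qquad q_z(s)=s-r-\theta(z)\frac{(s-r)^2}{s+r}\quad(s\ge0).$$
Let $I(0)=[0,3]$ and $q_0=0$. Define
$$C(z)=C_{I(z)},\qquad g(z,x)=\big(\varphi(x)-\varphi(z),\ q_z(|x|)\big).$$

*Cones and monotonicity.* The interval $I(z)$ is continuous for $z\neq0$ and contained in $I(0)$. Hence $\max_{\lambda\in I(z)}(p+\lambda q)$ is upper semicontinuous in $(z,p,q)$, and $W$ has closed graph. Clearly $g(z,z)=0$. Since $q_z(|x|)\le|x|-|z|$, we have $g(z,x)+g(x,z)\in\mathbb R^2_-$.

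*Continuity.* Each $g(z,\cdot)$ is continuous, and $g(\cdot,x)$ is continuous away from $0$. As $z\to0$ along any line, including $z_1=z_2$, we have $\rho(z)\to\infty$. Thus $\theta(z)\to1$, and $q_z(s)\to0$ for every $s\ge0$. So $g(\cdot,x)$ is continuous on segments.

*Convexity.* We need $\varphi+\lambda q_z(|\cdot|)$ to be convex for $\lambda\in I(z)$. This is clear if $z=0$ or $\theta(z)=0$. Otherwise $a(z)=0$, so $0\le\lambda\le r/8$, and
$$q_z'(s)=1-\theta+\frac{4\theta r^2}{(s+r)^2}\ge0,\qquad q_z''(s)=-\frac{8\theta r^2}{(s+r)^3}\ge-\frac8r.$$
Therefore $s^2/2+\lambda q_z(s)$ is convex and nondecreasing on $[0,\infty[$. Since $\varphi-|\cdot|^2/2$ is convex, the claim follows.

*No solution.* Suppose that $y$ solves (1.1). The convex set $g(y,K)-C(y)$ misses $\operatorname{int}C(y)$. By separation there is $\lambda\in I(y)$ such that $y$ minimizes $\varphi+\lambda q_y(|\cdot|)$ on $K$. As $0$ does not minimize $\varphi$, we have $y\ne0$.

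Since $q_y'(|y|)=1$, the first-order condition shows that $y$ also minimizes the convex function $\varphi+\lambda|\cdot|$ on $K$. Comparison with $0$ gives $\varphi(y)\le0$, so $|y|\le2\sqrt2<3$. Hence $\nabla\varphi(y)+\mu y=0$ with $\mu=\lambda/|y|\ge0$, that is,
$$y=\Big(\frac1{1+\mu},\frac1{2+\mu}\Big).$$
Then $\rho(y)=0$, and so $\lambda\ge a(y)=2$. But $\lambda=\mu|y|<\sqrt2$. □

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty[$ with $\omega(0)=0$. By concavity, either $\omega(t)=O(t)$ or $\omega(t)/t\to\infty$ as $t\searrow0$.

**Theorem 4.** Assume that:

$1^o$ $K$ is a compact convex subset of a normed space, not contained in a line;

$2^o$ $Y$ is a Banach space, and $C_0\subset Y$ is a closed, pointed, convex cone with nonempty interior which is not normal;

$3^o$ $\omega$ is a modulus with $\omega(t)/t\to\infty$ as $t\searrow0$.

Then there is an admissible triple $(C,g,0)$ for which (1.1) has no solution, and such that:

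(a) every $C(z)$ is the image of $C_0$ under a bounded linear automorphism of $Y$, and $\operatorname{int}P\ne\emptyset$;

(b) $d(C(z),C(x))\le\omega(\|z-x\|)$ for all $x,z$;

(c) $g(z,x)+g(x,z)\in P$ for all $x,z$, and every $g(\cdot,x)$ is continuous on segments.

If $\omega(t)=t^\alpha$ with $0<\alpha<1$, the maps $g(z,\cdot)$ can moreover be taken $(1-\alpha)$-Hölder with a common constant.

We shall take an unsolvable scalar problem and hide its lack of monotonicity in directions which are long in norm but short for the order. Two lemmas supply these ingredients. Fix $e$ with $-e+U\subset C_0$, and put
$$\|w\|_e=\min\{s\ge0:\pm w-se\in C_0\}.$$
This is a norm, because $C_0$ is closed and pointed, and $\|w\|_e\le\|w\|$. We have $w-se\in C_0$ for $s\ge\|w\|_e$, and $w-se\in\operatorname{int}C_0$ for $s>\|w\|_e$.

**Lemma 5.** For any numbers $\varepsilon_k>0$ there is a biorthogonal sequence $(e_k,e_k^*)$ in $Y\times Y^*$ with
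$$\|e_k\|=1,\qquad\|e_k\|_e\le\varepsilon_k,\qquad\|e_k^*\|\le3,\qquad\langle e_k^*,e\rangle=0.$$

**Proof.** Let $c,c'\in C_0$ and $s=\|c+c'\|$. Then $c-se\in C_0$ and $-c-se=c'+(-c-c'-se)\in C_0$. So $\|c\|_e\le\|c+c'\|$. As $\gamma(C_0)=0$, the two norms are not equivalent.

Nor are they equivalent on a closed subspace $Z$ of finite codimension. Otherwise $Z$ would be complete, hence closed, for both norms. Then $Y$ would be, for both norms, the topological direct sum of $Z$ and a finite-dimensional space, and the norms would be equivalent on $Y$.

We now use Mazur's selection procedure (see [12]). Suppose the first $k-1$ pairs are chosen, and let $L=\operatorname{span}\{e,e_1,\dots,e_{k-1}\}$. Take finitely many functionals $\ell_i$ of norm one with $\max_i|\ell_i(w)|\ge\|w\|/2$ on $L$. Choose a unit vector $e_k$ with $\|e_k\|_e\le\varepsilon_k$ which is annihilated by all the $\ell_i$ and by $e_1^*,\dots,e_{k-1}^*$. For $w\in L$,
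$$1\le\|e_k-w\|+\|w\|\le3\|e_k-w\|.$$
The Hahn–Banach theorem gives $e_k^*$ of norm at most $3$, vanishing on $L$ and equal to $1$ at $e_k$. □

**Lemma 6.** Let $r_0>0$. There are a nonincreasing $j:\,]0,\infty[\,\to[1,\infty[$ with $rj(r)/\omega(r)\to0$ as $r\searrow0$, and a field $T$ of unit vectors on $\mathbb R^2$, such that:

(i) $T(z)=z/|z|$ for $|z|\ge r_0$;

(ii) $T$ is continuous on every line;

(iii) $T$ is smooth away from $0$, and $\|DT(z)\|\le\mathrm{const}\cdot j(|z|)/|z|$.

**Proof.** Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,\infty[$. Choose $s_k>0$ with $s_{k+1}\le s_k/4$ and $\omega(r)\ge k^2r$ for $r\le s_k$. Put
$$j(r)=1+\sum_{k\ge1}\sigma(s_k/r).$$
Then $j$ is smooth and nonincreasing, $j(r)\to\infty$ as $r\searrow0$, and $rj'(r)$ is bounded. On $[s_{k+1},s_k]$ we have $rj(r)/\omega(r)\le(k+1)/k^2$.

Identify $\mathbb R^2$ with $\mathbb C$ and let $\kappa(r)=\sigma(2r/r_0)$. Put $T(0)=1$. At the point with polar coordinates $r>0$, $\vartheta\in[0,2\pi]$, put $T=\exp(i\Theta)$, where
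$$\Theta=\kappa(r)\vartheta+2\pi(1-\kappa(r))\,\sigma(j(r)\vartheta).$$
Near $\vartheta=0$ we have $\Theta=\kappa\vartheta$, and near $\vartheta=2\pi$ we have $\Theta=2\pi+\kappa(\vartheta-2\pi)$. So $T$ is smooth away from $0$. The bounds $\partial_\vartheta\Theta=O(j(r))$ and $\partial_r\Theta=O(1/r)$ give (iii). On each ray from the origin, $T=1$ for small $r$, which gives (ii). Property (i) is clear. □

**Proof of Theorem 4.** There is a $1$-Lipschitz affine map from $K$ onto a planar convex set which lies in the unit disc and contains a disc $\{|x|\le2r_0\}$, with $0<r_0\le1/2$. An example on this image pulls back to an example on $K$. We may therefore assume that $K$ is this planar set.

*Step 1: a scalar problem.* With $T$ from Lemma 6, put
$$F(z,x)=\langle T(z),x-z\rangle+|x-z|^2.$$
For $z\in K$, the point $\hat z=z-r_0T(z)$ lies in $K$: either $|z|\le r_0$, or $\hat z$ is on the segment $[0,z]$. Moreover,
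$$F(z,\hat z)=-r_0+r_0^2\le-r_0/2.\tag{4.1}$$

Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[\frac14,1]$ and supported in $]\frac18,2[$. For $n\ge0$ define smooth, compactly supported maps
$$w_n(z)=\chi(2^n|z|)\,\big(T(z),2^nz\big)\in\mathbb R^4.$$
At most four of them are nonzero at any point. We claim that
$$F(z,x)+F(x,z)\le200\sum_n2^{-n}|w_n(z)-w_n(x)|^2,\qquad\forall x,z\in K.\tag{4.2}$$
The left side is at most
$$|T(z)-T(x)|\,|z-x|+2|z-x|^2\le6|z-x|.\tag{4.3}$$
We may assume $|x|\le|z|$ and $2^{-n-1}<|z|\le2^{-n}$. If $|x|\ge2^{-n-2}$, both cutoffs in $w_n$ equal $1$, and the first expression in (4.3) is at most $3\cdot2^{-n}|w_n(z)-w_n(x)|^2$. If $|x|<2^{-n-2}$, the last two components give $|w_n(z)-w_n(x)|\ge1/4$, while $6|z-x|\le12\cdot2^{-n}$. This proves (4.2).

*Step 2: two auxiliary maps.* Put $j_n=j(2^{-n-3})$. By Lemma 6(iii) there is $M$, independent of $n$, with
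$$|w_n(z)-w_n(x)|\le Mj_n\min\{1,2^n|z-x|\}.$$
Let $\eta=(96M\|e\|)^{-1}$ and
$$a_n=\eta\,\omega(2^{-n})/j_n,\qquad b_n=200\cdot2^{-n}/a_n.$$
Then $b_n\to0$, because $rj(r)/\omega(r)\to0$. Since $\omega(s)\min\{1,t/s\}\le\omega(t)$, we also have
$$a_n|w_n(z)-w_n(x)|\le\eta M\omega(|z-x|).\tag{4.4}$$

Let $w_{n,i}$, $1\le i\le4$, be the components of $w_n$. Use Lemma 5, indexed by the pairs $(n,i)$, to obtain
$$\sum_{n,i}b_n\|e_{n,i}\|_e\big(\sup|w_{n,i}|+\sup\|D^2w_{n,i}\|\big)\le r_0/8.\tag{4.5}$$
Following the multiscale pattern of Assouad's embedding [4], define
$$u(z)=\sum_{n,i}a_nw_{n,i}(z)e_{n,i}^*,\qquad v(z)=\sum_{n,i}b_nw_{n,i}(z)e_{n,i}.$$
The sums are locally finite away from $0$, and $b_n\to0$, so $v$ is continuous on $K$. At most eight indices $n$ contribute to $u(z)-u(x)$, each by at most $6a_n|w_n(z)-w_n(x)|$. Thus (4.4) yields
$$2\|e\|\,\|u(z)-u(x)\|\le\omega(|z-x|).\tag{4.6}$$
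By biorthogonality, (4.2) reads
$$F(z,x)+F(x,z)\le\langle u(z)-u(x),v(z)-v(x)\rangle.\tag{4.7}$$
From (4.5) we get
$$\|v(x)\|_e\le r_0/8,\qquad\|v(y_t)-tv(x)-(1-t)v(y)\|_e\le t(1-t)|x-y|^2.\tag{4.8}$$

*Step 3: the vector problem.* Let $S(z)w=w+\langle u(z),w\rangle e$. Since $\langle u(z),e\rangle=0$, this operator fixes $e$ and has inverse $w\mapsto w-\langle u(z),w\rangle e$. Put
$$C(z)=S(z)^{-1}C_0,\qquad g(z,x)=S(z)^{-1}\big(F(z,x)e+v(z)-v(x)\big).$$

The map $S$ is norm continuous and bounded on $K$. So $W$ has closed graph and $-e\in\operatorname{int}P$, which gives (a). If $w\in C(z)\cap U$, then
$$S(x)^{-1}S(z)w=w+\langle u(z)-u(x),w\rangle e\in C(x).$$
Scaling this vector back into $U$ at most doubles its distance from $w$. Hence (4.6) gives (b).

Clearly $g(z,z)=0$ and $g(z,\cdot)$ is continuous. By Lemma 6(ii), $g(\cdot,x)$ is continuous on segments. Furthermore,
$$g(z,x)+g(x,z)=\big(F(z,x)+F(x,z)-\langle u(z)-u(x),v(z)-v(x)\rangle\big)e,$$
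which belongs to $P$ by (4.7). This gives (c).

The image under $S(z)$ of $g(z,y_t)-tg(z,x)-(1-t)g(z,y)$ is
$$-t(1-t)|x-y|^2e-\big(v(y_t)-tv(x)-(1-t)v(y)\big).$$
It lies in $C_0$ by (4.8). So $g(z,\cdot)$ is a $C(z)$-function, and the triple is admissible.

Finally, $\|v(z)-v(\hat z)\|_e\le r_0/4<-F(z,\hat z)$ by (4.1) and (4.8). Therefore $g(z,\hat z)\in\operatorname{int}C(z)$ for every $z\in K$, and (1.1) has no solution.

*Step 4: the Hölder case.* For $\omega(t)=t^\alpha$ we use lacunary series, as is classical for the analogous threshold $\alpha+\beta=1$ in Young's integration theory [13]. Take instead
$$w_n(z)=(\cos2^nz_1,\ \sin2^nz_1,\ \cos2^nz_2,\ \sin2^nz_2),$$
with $a_n=\eta2^{-n\alpha}$ and $b_n=200\cdot2^{-n}/a_n$. For $z\ne x$, choose $n\ge0$ with $1\le2^n\max_i|z_i-x_i|\le2$. Then $|w_n(z)-w_n(x)|^2\ge4\sin^2\frac12>\frac12$ and $6|z-x|\le17\cdot2^{-n}$. So (4.2) still holds.

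The series for $u$ and $v$ now converge absolutely. Summing the bounds $|w_n(z)-w_n(x)|\le\min\{3,2^n|z-x|\}$ shows that $u$ is $\alpha$-Hölder and $v$ is $(1-\alpha)$-Hölder. Choose $\eta$ small enough for (4.6), and then the biorthogonal system so that (4.5) holds. Step 3 is unchanged, and the maps $g(z,\cdot)$ are uniformly $(1-\alpha)$-Hölder. □

We can now combine the two directions.

**Theorem 5.** Let $K$ be a compact convex subset of a normed space, not contained in a line. Let $C_0$ be a closed, pointed, convex cone with nonempty interior in a Banach space $Y$. Then the following are equivalent:

(1) $C_0$ is normal.

(2) Problem (1.1) is solvable for every admissible $(C,g,0)$ on $K$ such that $C$ is continuous and each $C(z)$ is the image of $C_0$ under a bounded linear automorphism of $Y$.

**Proof.** Automorphisms preserve normality, and $K$ is separable and metrizable. So (1) implies (2) by Theorem 1(a). The converse is Theorem 4 with $\omega(t)=\sqrt t$. □

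**Corollary 1.** Let $K$ be as in Theorem 5, and let $Y$ be a Banach space.

(i) Problem (1.1) is solvable for all admissible triples with continuous $C$ if and only if $\dim Y<\infty$.

(ii) Let $\dim Y=\infty$ and let $\omega$ be a modulus. Consider the admissible triples with $d(C(z),C(x))\le\omega(\|z-x\|)$ and with every $g(\cdot,x)$ continuous on segments. Problem (1.1) is solvable for all of them if and only if $\omega(t)=O(t)$ as $t\searrow0$.

**Proof.** Sufficiency follows from Theorems 1(b) and 2(a). For necessity, by Theorem 4 it is enough to find a suitable non-normal cone when $\dim Y=\infty$.

Write $Y\cong\mathbb R\times Z$. Take a closed, separable, infinite-dimensional subspace $Z_0\subset Z$, and functionals $\ell_n\in Z^*$ of norm one separating its points. Then
$$N(w)=\operatorname{dist}(w,Z_0)+\sum_{n\ge1}2^{-n}|\ell_n(w)|$$
is a continuous norm on $Z$. It is at most $2^{-n}$ on the unit vectors of $Z_0$ annihilated by $\ell_1,\dots,\ell_n$. The cone $C_0=\{(s,w):s+N(w)\le0\}$ is closed, pointed and convex, with nonempty interior. Its elements $(-N(w),w)$ and $(-N(w),-w)$ have sum $(-2N(w),0)$, so $\gamma(C_0)=0$. □

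**Remark 2.** We do not know whether the assumptions of Theorem 1(a) other than normality can be dropped. They hold automatically in the setting of Theorem 5.
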